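\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round,authoryear]{natbib}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\mbe}{\mathbb{E}}
\newcommand{\mbp}{\mathbb{P}}
\newcommand{\mrd}{\,\mathrm{d}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\hv}{\hat v_{\alpha,n}}

\begin{document}
\title{A short proof of the randomized quasi-Monte Carlo error rate for the sensitivity of conditional value at risk}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The sensitivity of conditional value at risk (CVaR) can be estimated by averaging pathwise derivatives over the observations that exceed the sample quantile. He (2019) proved that, with $n$ points of a scrambled net in dimension $d$, this estimator has mean error $O(n^{-1/2-1/(4d-2)+\epsilon})$, even when the derivative is unbounded. We give a short, self-contained proof. It rests on the classical fact that scrambled net variance is at most a constant times Monte Carlo variance. We apply this fact to the integrand minus a step function, and to the indicator of a thin band above the quantile. The argument needs no Hardy--Krause variation, no extension of singular functions, no decay estimates for Walsh coefficients and no analysis of ties. It works under weaker hypotheses and yields the rate $O(n^{-1/2-1/(2d)+\epsilon})$.
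\end{abstract}

\section{Introduction}

Value at risk (VaR) is a quantile of a random loss, and conditional value at risk (CVaR) is the mean loss beyond that quantile. Derivatives of CVaR with respect to model parameters are needed to allocate capital and to optimize portfolios. \cite{hong:liu} estimated them by infinitesimal perturbation analysis (IPA) from independent samples. \cite{he:2019} studied the same estimator under randomized quasi-Monte Carlo (RQMC) sampling. The main result of that paper, its Theorem 3.13, is a mean error of $O(n^{-1/2-1/(4d-2)+\epsilon})$ for scrambled nets.

Any proof has two obstacles to overcome. The first is that the integrand jumps across a surface and may blow up at the boundary of the unit cube. \cite{he:2019} imports the required quadrature rate from \cite{he:2018}. There the singular factor is replaced by the low variation extension used by \cite{owen:2006}. The variation, the supremum and the $L^1$ error of the extension are estimated, a theorem of \cite{he:wang} on discontinuous integrands is applied, and the truncation level is optimized. More recently, \citet[Lemma 15]{liu:2024} obtained the better variance rate $O(n^{-1-1/d+\epsilon})$ for such integrands and scrambled Sobol' points; see also \cite{liu:2025}. That proof bounds Walsh coefficients at every anisotropic scale through mixed derivatives of order up to $d$, and then optimizes a grid size.

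The second obstacle is that the estimator contains the sample quantile, so it is not a quadrature rule. For this, \cite{he:2019} bounds the number of tied observations by examining the scrambled digits, and uses the extension again with a different truncation level. Liu's result concerns quadrature only and leaves this part in place.

In this paper, we overcome both obstacles with one inequality, the bound of \cite{owen:1997,owen:1998} that a scrambled net integrates any $f\in L^2$ with variance at most $\Gamma\|f\|_2^2/n$. We use it in two ways.
\begin{itemize}
\item A net integrates coarse step functions exactly, so one may subtract such a function before applying the inequality. The jump and the boundary singularity are then covered by a single pointwise estimate, which comes from the mean value theorem.
\item Applied to the indicator of a band above the true quantile, the inequality shows that the empirical distribution function cannot overshoot the target level by much. H\"older's inequality then takes the place of truncation.
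\end{itemize}
Owen's bound involves no smoothness and by itself gives only the Monte Carlo rate. We nevertheless include its proof, so that the main theorem depends on no earlier error estimate.

Several ingredients are borrowed. Comparison with a step function is the classical analysis of stratified sampling \citep{haber}. \cite{he:wang} and \cite{liu:2024} already isolate the grid cells that meet the discontinuity, and the improved exponent for quadrature is due to them, for indicators and for singular integrands respectively. The splitting of the error at the true quantile follows \cite{hong:liu} and \cite{he:2019}, and the latter applies H\"older's inequality pathwise to prove consistency. Locating a sample quantile through the empirical distribution function at a fixed point is also standard \citep{serfling}. Our contribution is to show that these elementary devices suffice for the whole theorem.

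Section~\ref{sec:back} defines the estimator. Section~\ref{sec:main} proves the main theorem, and then derives the companion result for bounded derivatives. Section~\ref{sec:concl} concludes. Owen's bound is proved in the Appendix.

\section{Background and the IPA Estimator}\label{sec:back}

Let $L=L(\theta)$ be a random loss depending on a parameter $\theta\in\Theta\subset\mathbb{R}$, and let $F$ be its distribution function. For $\alpha\in(0,1)$, its VaR and CVaR are
\[
v_\alpha=\inf\{y:F(y)\ge\alpha\},\qquad c_\alpha=v_\alpha+\frac{\mbe[(L-v_\alpha)^+]}{1-\alpha}.
\]
We fix $\alpha$ and $\theta$, and wish to estimate $c'_\alpha(\theta)$, the derivative of CVaR in $\theta$.

\begin{assumption}\label{as:lip}
The derivative $L'=L'(\theta)$ exists with probability one (w.p.1), and some integrable $K$ satisfies $|L(\theta_1)-L(\theta_2)|\le K|\theta_1-\theta_2|$ on $\Theta$.
\end{assumption}

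\begin{assumption}\label{as:diff}
The derivative $v'_\alpha(\theta)$ exists.
\end{assumption}

\begin{assumption}\label{as:cont}
The distribution function $F$ is continuous.
\end{assumption}

Assumption~\ref{as:cont} gives $F(v_\beta)=\beta$ for all $\beta\in(0,1)$. For small increments of $\theta$, the difference quotients of $(L-v_\alpha)^+$ are dominated by $K+|v'_\alpha|+1$, and they converge to $(L'-v'_\alpha)\bm 1\{L>v_\alpha\}$ w.p.1. Dominated convergence yields the formula of \cite{hong:liu},
\begin{equation}\label{eq:ipa}
c'_\alpha(\theta)=\frac{\mbe[L'\bm 1\{L>v_\alpha\}]}{1-\alpha}.
\end{equation}
Given observations $(L_i,L'_i)$, $i=1,\dots,n$, put
\[
\hat F_n(y)=\frac1n\sum_{i=1}^n\bm 1\{L_i\le y\},\qquad \hv=\inf\{y:\hat F_n(y)\ge\alpha\}.
\]
The IPA estimator is the empirical version of \eqref{eq:ipa},
\begin{equation}\label{eq:est}
\hat\mu_n=\frac1{n(1-\alpha)}\sum_{i=1}^nL'_i\bm 1\{L_i>\hv\}.
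\end{equation}

\section{RQMC Error Analysis of CVaR Sensitivity}\label{sec:main}

From now on $L=g_\theta(\bm u)$, where $\bm u$ is uniform on $(0,1)^d$ and $g_\theta$ is measurable. We write
\[
h=\partial g_\theta/\partial\theta,\qquad \Omega=\{\bm u\in(0,1)^d:g_\theta(\bm u)>v_\alpha\}.
\]
The observations are $L_i=g_\theta(\bm u_i)$ and $L'_i=h(\bm u_i)$, where $\bm u_1,\dots,\bm u_n$ is a scrambled net as defined below. In place of Assumption~\ref{as:cont}, \cite{he:2019} imposes the following condition.

\begin{assumption}\label{as:line}
If one coordinate of $\bm u$ is uniform on an open subinterval of $(0,1)$ and the others are held at any fixed values, then the law of $g_\theta(\bm u)$ has no atoms.
\end{assumption}

By Fubini's theorem, this implies Assumption~\ref{as:cont}. The converse fails, for instance for $\max(u_1,u_2)$. Our main theorem needs only the weaker condition.

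\subsection{Scrambled net theory}

Fix integers $b\ge2$ and $t\ge0$, and let $n=b^m$ with $m\ge t$. An \emph{elementary interval} is a box $\prod_{j=1}^d[c_jb^{-k_j},(c_j+1)b^{-k_j})\subset[0,1)^d$ with integers $c_j,k_j\ge0$. Points $\bm a_1,\dots,\bm a_n$ form a \emph{$(t,m,d)$-net in base $b$} if each elementary interval of volume $b^{t-m}$ holds exactly $b^t$ of them. An elementary interval of volume $V$ then holds exactly $nV$ points if $V\ge b^{t-m}$, and at most $b^t$ points otherwise.

The scrambling of \cite{owen:1995} turns $\bm a_i$ into $\bm u_i$ by permuting base $b$ digits. An independent uniform permutation of $\{0,\dots,b-1\}$ is drawn for each coordinate and each finite string of digits. Every digit is mapped by the permutation attached to its coordinate and to the original digits preceding it. The digits of a single $\bm u_i$ are independent and uniform, so $\bm u_i$ is uniform on $(0,1)^d$. Elementary intervals of a given shape are permuted among themselves, so $\bm u_1,\dots,\bm u_n$ is a $(t,m,d)$-net w.p.1.

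For $f\in L^2((0,1)^d)$, let
\[
I(f)=\int_{(0,1)^d}f(\bm u)\mrd\bm u,\qquad \hat I_n(f)=\frac1n\sum_{i=1}^nf(\bm u_i),\qquad \sigma_n(f)=\Var(\hat I_n(f))^{1/2}.
\]
Note that $\mbe[\hat I_n(f)]=I(f)$. We partition $[0,1)^d$ into cubes, called \emph{cells}, of side
\[
\delta=b^{-\lfloor(m-t)/d\rfloor}=O(n^{-1/d}).
\]
A \emph{step function} is a function that is constant on each cell. All implied constants are independent of $m$.

\begin{proposition}\label{prop:step}
Let $\Gamma=b^{t+d-1}$. For every $f\in L^2((0,1)^d)$ and every step function $s$,
\[
\sigma_n(f)\le\sqrt{\Gamma/n}\,\|f-s\|_2.
\]
\end{proposition}
\begin{proof}
Cells are elementary intervals of volume at least $b^{t-m}$, so $\hat I_n(s)=I(s)$ w.p.1. Hence $\sigma_n(f)=\sigma_n(f-s)$. Now apply Owen's bound (Lemma~\ref{lem:owen}) to $f-s$.
\end{proof}

\subsection{Mean error bounds}

We use the same two regularity conditions as \cite{he:2019}. Let $\lambda_d$ denote Lebesgue measure, and let $(A)_x$ be the set of points within Euclidean distance $x$ of $A$.

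\begin{definition}
The boundary $\partial\Omega$ \emph{admits a $(d-1)$-dimensional Minkowski content} if $\lambda_d((\partial\Omega)_x)/(2x)$ has a finite limit as $x\downarrow0$.
\end{definition}

\begin{definition}
The function $h$ satisfies the \emph{boundary growth condition with arbitrarily small rates} if, for all $A_1,\dots,A_d>0$, there is $B<\infty$ such that
\begin{equation}\label{eq:grow}
|\partial^wh(\bm u)|\le B\prod_{j=1}^d\min(u_j,1-u_j)^{-A_j-\bm 1\{j\in w\}}
\end{equation}
on $(0,1)^d$ for all $w\subseteq\{1,\dots,d\}$. Here $\partial^w$ differentiates once in each $u_j$ with $j\in w$.
\end{definition}

We shall use \eqref{eq:grow} only for $|w|\le1$. The first lemma bounds the quadrature errors at the true quantile.

\begin{lemma}\label{lem:quad}
Suppose that $\partial\Omega$ admits a $(d-1)$-dimensional Minkowski content and $h$ satisfies the boundary growth condition with arbitrarily small rates. Then $\|h\|_p<\infty$ for all $1\le p<\infty$, and for every $\epsilon>0$,
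\[
\sigma_n(h\bm 1_\Omega)+\sigma_n(\bm 1_\Omega)=O(n^{-1/2-1/(2d)+\epsilon}).
\]
\end{lemma}
\begin{proof}
For $\bm u\in[0,1)^d$, let $\rho(\bm u)$ be the distance in the maximum norm from $\bm u$ to $\partial\Omega\cup\partial[0,1]^d$. Then
\begin{equation}\label{eq:tube}
\lambda_d\{\rho\le x\}\le\lambda_d\big((\partial\Omega)_{\sqrt d\,x}\big)+2dx=O(x)\quad\text{as }x\downarrow0.
\end{equation}
Thus $\lambda_d\{\rho^{-q}>y\}=O(y^{-1/q})$ as $y\to\infty$, and $\rho^{-q}$ is integrable for $0<q<1$.

Fix $\kappa\in(0,1/4)$ and take $A_j=\kappa/d$ and $B\ge1$ in \eqref{eq:grow}. Since $\min(u_j,1-u_j)\ge\rho(\bm u)$, we get $|h|\le B\rho^{-\kappa}$. Choosing $\kappa<1/p$ shows that $\|h\|_p<\infty$.

Let $f$ be $h\bm 1_\Omega$ or $\bm 1_\Omega$. On $\{\rho>0\}$ the indicator $\bm 1_\Omega$ is locally constant, so there
\[
|f|\le B\rho^{-\kappa},\qquad|\partial f/\partial u_j|\le B\rho^{-1-\kappa},\quad j=1,\dots,d.
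\]
We define a step function $s$ cell by cell, noting that $\rho$ varies by at most $\delta$ on a cell.
\begin{itemize}
\item If $\rho\ge\delta$ throughout the cell, let $s$ be the value of $f$ at its center. For any $\bm u$ in the cell, $\rho\ge\rho(\bm u)/2$ on the whole cell. The mean value theorem, applied to one coordinate at a time, gives $|f(\bm u)-s(\bm u)|\le d\delta B(\rho(\bm u)/2)^{-1-\kappa}$.
\item Otherwise let $s=0$. On such a cell, $\rho<2\delta$ and $|f-s|\le B\rho^{-\kappa}$.
\end{itemize}
In both cases, wherever $\rho>0$,
\[
|f-s|\le4dB\rho^{-\kappa}\min(1,\delta/\rho)\le4dB\rho^{-\kappa}(\delta/\rho)^{1/2-2\kappa}=4dB\,\delta^{1/2-2\kappa}\rho^{\kappa-1/2}.
\]
Since $\rho^{2\kappa-1}$ is integrable, $\|f-s\|_2=O(\delta^{1/2-2\kappa})$. Proposition~\ref{prop:step} now gives $\sigma_n(f)=O(n^{-1/2-1/(2d)+2\kappa/d})$, and $\kappa$ can be taken arbitrarily small.
\end{proof}

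The second lemma controls the effect of estimating the quantile. Let
\[
\Delta_n=|\hat F_n(\hv)-\hat F_n(v_\alpha)|
\]
be the fraction of observations that exceed exactly one of $\hv$ and $v_\alpha$.

\begin{lemma}\label{lem:quant}
Under Assumption~\ref{as:cont},
\[
\mbe[\Delta_n]\le7\sigma_n(\bm 1_\Omega)+\frac{2+4\Gamma\ln n}{n}.
\]
\end{lemma}
\begin{proof}
Write $\sigma=\sigma_n(\bm 1_\Omega)$ and $X=\hat F_n(\hv)-\alpha\in[0,1-\alpha]$. The variable $\hat F_n(v_\alpha)=1-\hat I_n(\bm 1_\Omega)$ has mean $\alpha$ and standard deviation $\sigma$, so $\mbe[\Delta_n]\le\sigma+\mbe[X]$.

Let $0<\eta<1-\alpha$ and consider
\[
Y=\hat F_n(v_{\alpha+\eta})=\hat F_n(v_\alpha)+\hat I_n(\bm 1\{v_\alpha<g_\theta\le v_{\alpha+\eta}\}).
\]
The band $\{v_\alpha<g_\theta\le v_{\alpha+\eta}\}$ has volume $\eta$. Hence $\mbe[Y]=\alpha+\eta$, and Proposition~\ref{prop:step} with $s=0$ gives $\Var(Y)\le2\sigma^2+2\Gamma\eta/n$. If $\alpha\le Y\le\alpha+2\eta$, then $\hv\le v_{\alpha+\eta}$, and so $X\le Y-\alpha\le2\eta$. By Chebyshev's inequality,
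\[
\mbp(X>2\eta)\le\mbp(|Y-\mbe[Y]|>\eta)\le\frac{2\sigma^2}{\eta^2}+\frac{2\Gamma}{n\eta}.
\]
For $\eta\ge1-\alpha$ we have $\mbp(X>2\eta)=0$. Bounding the probability by $1$ when $\eta\le\tau:=\sigma+1/n$, we obtain
\[
\mbe[X]=2\int_0^1\mbp(X>2\eta)\mrd\eta\le2\tau+\int_\tau^\infty\frac{4\sigma^2}{\eta^2}\mrd\eta+\int_{1/n}^1\frac{4\Gamma}{n\eta}\mrd\eta\le6\sigma+\frac{2+4\Gamma\ln n}{n}.\qedhere
\]
\end{proof}

\begin{theorem}[Main theorem]\label{thm:main}
Let Assumptions~\ref{as:lip}--\ref{as:cont} hold, and let $\hat\mu_n$ be computed from a scrambled $(t,m,d)$-net in base $b\ge2$, where $n=b^m$. Suppose that $\partial\Omega$ admits a $(d-1)$-dimensional Minkowski content and $h$ satisfies the boundary growth condition with arbitrarily small rates. Then, for every $\epsilon>0$,
\[
\mbe|\hat\mu_n-c'_\alpha(\theta)|=O(n^{-1/2-1/(2d)+\epsilon}).
\]
\end{theorem}
\begin{proof}
Let $D_i=|\bm 1\{L_i>\hv\}-\bm 1\{L_i>v_\alpha\}|$, so that $D_i\in\{0,1\}$ and $n^{-1}\sum_iD_i=\Delta_n$. By \eqref{eq:ipa} and \eqref{eq:est},
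\begin{equation}\label{eq:split}
(1-\alpha)|\hat\mu_n-c'_\alpha(\theta)|\le|\hat I_n(h\bm 1_\Omega)-I(h\bm 1_\Omega)|+\frac1n\sum_{i=1}^n|h(\bm u_i)|D_i.
\end{equation}
Take expectations, and apply H\"older's inequality to the last term, averaging jointly over the scrambling and the index $i$. Each $\bm u_i$ is uniform, so for any $1<p<\infty$,
\[
(1-\alpha)\,\mbe|\hat\mu_n-c'_\alpha(\theta)|\le\sigma_n(h\bm 1_\Omega)+\|h\|_p\,(\mbe[\Delta_n])^{1-1/p}.
\]
By Lemmas~\ref{lem:quad} and~\ref{lem:quant}, $\|h\|_p$ is finite, and both $\sigma_n(h\bm 1_\Omega)$ and $\mbe[\Delta_n]$ are $O(n^{-1/2-1/(2d)+\epsilon/2})$. Taking $p\ge2/\epsilon$ finishes the proof.
\end{proof}

Since $2d\le4d-2$ and Assumption~\ref{as:line} implies Assumption~\ref{as:cont}, Theorem~\ref{thm:main} contains Theorem 3.13 of \cite{he:2019}. The exponent is strictly better for $d\ge2$.

\subsection{Mean squared error bounds}

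For bounded $h$, Theorem 3.11 of \cite{he:2019} gives a mean squared error of $o(1/n)$, and of $O(n^{-1-1/(2d-1)+\epsilon})$ under further conditions. This companion result also follows from Proposition~\ref{prop:step}, again with a better exponent. Because Lemma~\ref{lem:quant} controls only a first moment, here we repeat the argument on ties from \cite{he:2019}. We also use the fact that a function of bounded Hardy--Krause variation on $[0,1]^d$ is the difference of two bounded functions that are nondecreasing in each coordinate \citep[see][]{aist:dick}.

\begin{theorem}[Bounded derivative]\label{thm:bounded}
Let Assumptions~\ref{as:lip}, \ref{as:diff} and~\ref{as:line} hold, let $\hat\mu_n$ be computed from a scrambled $(t,m,d)$-net in base $b$, and suppose that $|h|\le M$. Then $\mbe[(\hat\mu_n-c'_\alpha(\theta))^2]=o(1/n)$. If, in addition, $h$ has bounded Hardy--Krause variation and $\partial\Omega$ admits a $(d-1)$-dimensional Minkowski content, then $\mbe[(\hat\mu_n-c'_\alpha(\theta))^2]=O(n^{-1-1/d})$.
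\end{theorem}
\begin{proof}
Suppose that $\bm a_i$ and $\bm a_{i'}$ differ in digit $r$ of coordinate $j$. The later digits of coordinate $j$ of $\bm u_i$ are uniform and independent of all other digits of $\bm u_i$ and $\bm u_{i'}$. Conditioning on those other digits and using Assumption~\ref{as:line} gives $\mbp(L_i=L_{i'})=0$. At most $b^t$ points of a net coincide, so w.p.1 every jump of $\hat F_n$ is at most $b^t/n$, and $\Delta_n\le b^t/n+|\hat F_n(v_\alpha)-\alpha|$. By \eqref{eq:split},
\[
(1-\alpha)\,\mbe[(\hat\mu_n-c'_\alpha(\theta))^2]^{1/2}\le\sigma_n(h\bm 1_\Omega)+M\sigma_n(\bm 1_\Omega)+Mb^t/n.
\]
The cell averages of any $f\in L^2$ converge to $f$ in $L^2$ as $\delta\to0$, so Proposition~\ref{prop:step} gives the first claim.

For the second, it suffices to find a step function $s$ with $\|f-s\|_2^2=O(\delta)$ when $f=\phi\bm 1_\Omega$, where $|\phi|\le1$ and $\phi$ is nondecreasing in each coordinate. Let $s$ agree with $f$ at the cell centers. The cells meeting $\partial\Omega\cup\partial[0,1]^d$ contribute $O(\delta)$ by \eqref{eq:tube}. On any other cell, $|f-s|$ is at most the oscillation of $\phi$ on that cell. The cells fall into at most $d\delta^{1-d}$ chains in the direction $(1,\dots,1)$, and along each chain these oscillations sum to at most $2$ by telescoping. So the other cells contribute at most $4d\delta^{1-d}\delta^d=4d\delta$.
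\end{proof}

\section{Conclusion}\label{sec:concl}

The RQMC error rate for CVaR sensitivity follows from a variance bound of Monte Carlo order, together with the exactness of nets on step functions. The proof of Theorem~\ref{thm:main} uses only first order derivatives of $h$, continuity of the loss distribution, and the volume bound \eqref{eq:tube}. In applications, the higher mixed derivatives in the growth condition therefore need not be checked. The proof also applies unchanged to any randomization that has uniform marginals, preserves the net property and satisfies Lemma~\ref{lem:owen} with some constant independent of $m$.

\section{Appendix}

The following bound is due to \cite{owen:1997,owen:1998}, with a different constant; for the constant $2^{t+d-1}$ in base $2$, see \cite{pan:owen}. The proof is a condensed form of Owen's Haar decomposition argument.

\begin{lemma}\label{lem:owen}
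For a scrambled $(t,m,d)$-net in base $b$ and any $f\in L^2((0,1)^d)$,
\[
\Var(\hat I_n(f))\le b^{t+d-1}\|f\|_2^2/n.
\]
\end{lemma}
\begin{proof}
For $k\ge0$, let $P_k$ be the projection in $L^2(0,1)$ that averages over the intervals $[cb^{-k},(c+1)b^{-k})$. Let $H_k$ be the range of $P_k-P_{k-1}$, where $P_{-1}=0$. Decompose $f=\sum_{\bm k}f_{\bm k}$ orthogonally, with $f_{\bm k}\in H_{k_1}\otimes\dots\otimes H_{k_d}$, and put $|\bm k|=\sum_jk_j$. The component $f_{\bm k}$ is constant on elementary intervals with sides $b^{-k_j}$, so it is integrated exactly when $|\bm k|\le m-t$. Removing these components keeps the variance and does not increase the norm. We may therefore assume that they vanish.

Take two numbers that share exactly $r$ leading digits, and let $x,y$ be their scrambled versions. By the definition of scrambling, given $x$, the number $y$ is uniform among those that share exactly $r$ leading digits with $x$. Hence $\mbe[\psi(y)\mid x]=T_r\psi(x)$, where
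\[
T_r=\frac{bP_r-P_{r+1}}{b-1}.
\]
For equal numbers, $r=\infty$ and $T_\infty$ is the identity. On $H_k$, the operator $T_r$ is multiplication by $1$ if $r\ge k$, by $-1/(b-1)$ if $r=k-1$, and by $0$ if $r<k-1$.

Let $\bm a_i$ and $\bm a_{i'}$ share exactly $r_j$ leading digits in coordinate $j$. Since the coordinates are scrambled independently,
\[
\mbe[f(\bm u_i)f(\bm u_{i'})]=\langle f,(T_{r_1}\otimes\dots\otimes T_{r_d})f\rangle\le\sum_{|\bm k|>m-t}\|f_{\bm k}\|_2^2\,\bm 1\{r_j\ge k_j-1\text{ for all }j\}.
\]
For fixed $i$ and $\bm k$, the indicator confines $\bm a_{i'}$ to one elementary interval of volume at most $b^{d-|\bm k|}\le b^{t-m+d-1}$. Such an interval holds at most $b^{t+d-1}$ points of the net. Summing over $i'$ and $i$ gives
\[
\Var(\hat I_n(f))\le\mbe[\hat I_n(f)^2]\le\frac{b^{t+d-1}}{n}\sum_{\bm k}\|f_{\bm k}\|_2^2=\frac{b^{t+d-1}}{n}\|f\|_2^2.\qedhere
\]
\end{proof}

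\begin{thebibliography}{14}

\bibitem[Aistleitner and Dick(2015)]{aist:dick}
C.~Aistleitner and J.~Dick.
\newblock Functions of bounded variation, signed measures, and a general Koksma--Hlawka inequality.
\newblock \emph{Acta Arithmetica}, 167(2):143--171, 2015.

\bibitem[Haber(1966)]{haber}
S.~Haber.
\newblock A modified Monte-Carlo quadrature.
\newblock \emph{Mathematics of Computation}, 20(95):361--368, 1966.

\bibitem[He(2018)]{he:2018}
Z.~He.
\newblock Quasi-Monte Carlo for discontinuous integrands with singularities along the boundary of the unit cube.
\newblock \emph{Mathematics of Computation}, 87(314):2857--2870, 2018.

\bibitem[He(2019)]{he:2019}
Z.~He.
\newblock Sensitivity estimation of conditional value at risk using randomized quasi-Monte Carlo.
\newblock arXiv:1908.07232, 2019. Theorem numbers refer to the version of September 2020.

\bibitem[He and Wang(2015)]{he:wang}
Z.~He and X.~Wang.
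\newblock On the convergence rate of randomized quasi--Monte Carlo for discontinuous functions.
\newblock \emph{SIAM Journal on Numerical Analysis}, 53(5):2488--2503, 2015.

\bibitem[Hong and Liu(2009)]{hong:liu}
L.~J. Hong and G.~Liu.
\newblock Simulating sensitivities of conditional value at risk.
\newblock \emph{Management Science}, 55(2):281--293, 2009.

\bibitem[Liu(2024)]{liu:2024}
Y.~Liu.
\newblock Randomized quasi-Monte Carlo and Owen's boundary growth condition: A spectral analysis.
\newblock arXiv:2405.05181, 2024.

\bibitem[Liu(2025)]{liu:2025}
Y.~Liu.
\newblock Affine matrix scrambling achieves smoothness-dependent convergence rates.
\newblock arXiv:2505.00411, 2025.

\bibitem[Owen(1995)]{owen:1995}
A.~B. Owen.
\newblock Randomly permuted $(t,m,s)$-nets and $(t,s)$-sequences.
\newblock In H.~Niederreiter and P.~J.-S. Shiue, editors, \emph{Monte Carlo and Quasi-Monte Carlo Methods in Scientific Computing}, pages 299--317. Springer, 1995.

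\bibitem[Owen(1997)]{owen:1997}
A.~B. Owen.
\newblock Monte Carlo variance of scrambled net quadrature.
\newblock \emph{SIAM Journal on Numerical Analysis}, 34(5):1884--1910, 1997.

\bibitem[Owen(1998)]{owen:1998}
A.~B. Owen.
\newblock Scrambling Sobol' and Niederreiter--Xing points.
\newblock \emph{Journal of Complexity}, 14(4):466--489, 1998.

\bibitem[Owen(2006)]{owen:2006}
A.~B. Owen.
\newblock Halton sequences avoid the origin.
\newblock \emph{SIAM Review}, 48(3):487--503, 2006.

\bibitem[Pan and Owen(2023)]{pan:owen}
Z.~Pan and A.~B. Owen.
\newblock The nonzero gain coefficients of Sobol's sequences are always powers of two.
\newblock \emph{Journal of Complexity}, 75:101700, 2023.

\bibitem[Serfling(1980)]{serfling}
R.~J. Serfling.
\newblock \emph{Approximation Theorems of Mathematical Statistics}.
\newblock Wiley, New York, 1980.

\end{thebibliography}
\end{document}
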